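# The Critical Width of Unregularized ReLU Random Weight Neural Network Sieves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random weight neural network (RWNN) is fitted by linear regression on $K$ randomly drawn neurons. Statistical guarantees for ReLU networks of this kind typically rely on a penalty, a constraint, or truncation. We ask whether these devices can be dropped when $K$ is much smaller than the sample size $n$, and show that they cannot. For uniform regressors on the unit ball in dimension $d\ge14$, the Moore–Penrose estimator is consistent under a source condition if and only if $K=o(n^{1/2+2/(d+1)})$, among widths up to a small multiple of $n$. Its integrated variance is the classical term $K/n$ plus a random term of order $K^2/n^{1+4/(d+1)}$ with an explicit Lévy limit. On the cube, in every dimension $d\ge2$, all least squares solutions are inconsistent beyond width $n^{1/3+1/d+o(1)}$. We also determine the exponent of the smallest positive population eigenvalue on both domains. All these effects are caused by neurons whose hyperplanes pass close to the boundary.

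## 1 Introduction

A random weight neural network (RWNN) draws $K$ hidden neurons at random and regresses the response on them. In the extreme learning machine of Huang et al. (2006), this regression is ordinary least squares. Ballarin, Gonon and Grigoryeva (2026) treat the span of the neurons as a random sieve. They prove that its covariance matrix is necessarily ill-conditioned, and they build their main theory on ridge regularization. A full-rank least squares fit, however, does not depend on the basis, so ill-conditioning alone does not make a penalty necessary. This leads to our question: how wide can a ReLU sieve be before the unregularized estimator stops being consistent?

The literature suggests a width close to $n$. Spline and wavelet regression is stable when $K\log K=o(n)$ (Belloni et al., 2015; Chen and Christensen, 2015). Truncated RWNN least squares has squared stochastic error of order $K\log(n)/n$ (Gonon, 2023; see also Lin et al., 2015, and Braun et al., 2024). When the dimension grows in proportion to $n$, the ridgeless risk diverges only at $K/n=1$ (Mei and Montanari, 2022). The general variance lower bound of Holzmüller (2021) is of order $K/n$ away from that point. Untruncated least squares can have infinite expected risk (Györfi et al., 2002, Chapter 10), but this may be due to rare samples and does not preclude convergence in probability.

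Recent deterministic results point the same way. On the sphere, X. Liu, Mao and Xu (2026) show that a number of samples proportional to the width suffices for quasi-uniform ReLU$^k$ networks with $k>(d-1)/2$. On bounded domains, Y. Liu, Mao and Xu (2026) obtain sharp Gram spectra and sampling inequalities for localized neurons whose hyperplanes cross a fixed interior set.

Randomly drawn hyperplanes also pass near the boundary. Suppose that a neuron is active at exactly one observation, lying at distance $s$ from its hyperplane. Least squares uses the neuron to fit that observation exactly, with a coefficient of order $1/s$. Among $K$ neurons the smallest such distance is of order $1/K$. We show that this effect determines the error on the ball. We are not aware of an earlier proof that multivariate ReLU random feature regression is inconsistent at widths polynomially smaller than $n$.

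### 1.1 Preview of contributions

First, we bound each output coefficient in terms of the local separation of its hyperplane, up to the boundary of the domain. For $d\ge4$, the smallest positive population eigenvalue is then $K^{-(d+2)+o(1)}$ on the cube and $K^{-(d+5)/2+o(1)}$ on the ball. The covering argument of Ballarin et al. (2026) bounds the smallest eigenvalue by $O(K^{-2/(d+1)})$.

Second, we prove lower bounds on the $L^2$ error that hold for every regression function and every least squares solution.

Third, on the ball we obtain the asymptotic variance, the limit law of the error, and the exact consistency threshold. Table 1 compares these results with earlier ones.

**Table 1.** Squared $L^2$ error caused by noise.

| Result | Estimator and setting | Conclusion |
|---|---|---|
| Gonon (2023) | Truncated | $O(K\log(n)/n)$ |
| Ballarin et al. (2026) | Ridge, effective dimension $\mathcal N_{K,\lambda}$ | $O_P(\mathcal N_{K,\lambda}/n)$ |
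| Theorem 4.1 | Unregularized, cube | $\ge K^3n^{-1-3/d-o(1)}$ with probability bounded below |
| Theorem 4.2 | Unregularized, ball | $\asymp_P K/n+K^2n^{-1-4/(d+1)}$ |

Section 2 sets out the model, Section 3 treats the spectrum, Section 4 treats estimation, and Section 5 concludes. Proofs are in Appendices A–C. Appendix D states two standard inequalities.

### 1.2 Notation

The dimension $d$ is fixed, and $K=K_n\to\infty$. We write $\|\cdot\|$ for the $L^2(P_X)$ norm, $\|u\|_U^2=\int_Uu^2\,dP_X$, and $|\cdot|$ for the Euclidean norm or Lebesgue measure. Constants $c,C>0$ do not depend on $n$ or $K$ and may change from line to line. "With high probability" means with probability tending to one. Throughout, $p=(d+1)/2$.

## 2 Model and ReLU sieves

### 2.1 Regression model and hidden layer

**Assumption 1.** The domain $\mathcal X$ is the cube $[-1,1]^d$ or the unit ball $\mathbb B^d$, with $d\ge2$. The regressors $X_i$ are i.i.d. uniform on $\mathcal X$, and $Y_i=h(X_i)+\epsilon_i$ with $h\in L^2(P_X)$. The errors are i.i.d. $\mathcal N(0,\tau^2)$ with $\tau>0$, independent of the regressors.

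**Assumption 2.** The parameters $\theta_k=(A_k,B_k)$ are i.i.d. and independent of the data. Their law $\pi_\theta$ has a bounded density on $\mathbb S^{d-1}\times(-\infty,0]$. The density is bounded away from zero on the parameters whose hyperplane meets $\mathcal X$.

Set
$$\ell_k(x)=A_k^\top x+B_k,\qquad \phi_k=(\ell_k)_+,\qquad g_K(x)=(1,x^\top,\phi_1(x),\dots,\phi_K(x))^\top .$$
The sieve $\mathcal H_K$ is the span of the entries of $g_K$, and $\Gamma_K=\mathbb E_X[g_Kg_K^\top]$.

**Remark 1.** Suppose instead that $\theta_k$ is Gaussian or uniform on $[-1,1]^{d+1}$, and that no affine features are added. With high probability, the neurons that are positive on all of $\mathcal X$ span the affine functions. By homogeneity and the identity $s_+-(-s)_+=s$, the span is then that of a model satisfying Assumption 2. Theorem 4.1 depends only on the span, so it covers these models.

### 2.2 The least squares estimator

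Let $G$ be the design matrix with rows $g_K(X_i)^\top$. The Moore–Penrose estimator is $\widehat h=g_K^\top G^\dagger Y$. Let $\widetilde h$ be the same fit computed from the noiseless values $h(X_i)$. Given the regressors and the hidden layer, $\|\widehat h-\widetilde h\|^2$ has expectation $\tau^2\mathcal V_n$, where
$$\mathcal V_n=\operatorname{tr}\big(\Gamma_K(G^\top G)^\dagger\big).$$

## 3 Spectral properties of ReLU sieves

### 3.1 Geometry of a neuron

The *depth* of neuron $k$ is $t_k=\max_{\mathcal X}\ell_k$, and its *cap* is $S_k=\{x\in\mathcal X:\ell_k(x)>0\}$. The neuron is *live* if $t_k>0$. Put $R_k=R(t_k)$, where
$$R(t)=\sqrt t/2\quad\text{(ball)},\qquad R(t)=t/(2\sqrt d)\quad\text{(cube)}.$$

For a live neuron, let $x_k$ be the zero of $\ell_k$ on the segment from the origin to $A_k$ (ball) or to the vertex $\operatorname{sgn}A_k$ (cube). Define a disc and a cylinder by
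$$D_k=\{x_k+y:y\perp A_k,\ |y|\le R_k\},\qquad \Omega_k=\{z+sA_k:z\in D_k,\ |s|\le t_k/(8\sqrt d)\}.$$
The cube contains the ball of radius $t_k/\sqrt d$ about $x_k$, and hence contains $\Omega_k$. On the ball, $|z|^2\le1-3t_k/4$ for $z\in D_k$, so
$$\Omega_k\subset\{|x|\le1-t_k/4\}.\tag{3.1}$$

If $|\ell_j|\le\rho$ on $D_k$, then $|\ell_j(x_k)|\le\rho$, and the component of $A_j$ orthogonal to $A_k$ has length at most $\rho/R_k$. Hence, for $j\ne k$,
$$\mathbb P\big(\max\nolimits_{D_k}|\ell_j|\le\rho\mid\theta_k\big)\le C\rho\min(1,\rho/R_k)^{d-1}.\tag{3.2}$$

Let $\mathcal A=\mathbb S^{d-1}$ for the ball and $\mathcal A=\{a\in\mathbb S^{d-1}:\min_i|a_i|\ge1/(2\sqrt d)\}$ for the cube. The depth of observation $i$ in direction $a$ is $T_i(a)=\max_{x\in\mathcal X}a^\top x-a^\top X_i$. For $a\in\mathcal A$, the cap of depth $t$ has diameter at most $CR(t)$, so
$$T_i(a)\text{ has density at most }CR(t)^{d-1}\text{ on }[0,t].\tag{3.3}$$

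### 3.2 Coefficient bounds and the smallest eigenvalue

The next lemma uses ridge profiles with vanishing moments to obtain almost orthogonality, an idea found in Siegel and Xu (2021). Y. Liu, Mao and Xu (2026) prove related estimates in the interior. Here each neuron has its own scale, which allows the hyperplanes to approach the boundary.

**Lemma 3.1 (Coefficient bound).** *Fix $\gamma>0$ and let $N\ge N_0(d,\gamma)$. Let $\mathcal R$ be a set of at most $N$ live neurons, and suppose that*
$$N^{-3}\le\rho_k\le\min\Big\{\frac{t_k}{8\sqrt d},\ \min_{j\in\mathcal R\setminus\{k\}}\max_{D_k}|\ell_j|\Big\},\qquad k\in\mathcal R.$$
*If $u$ is an affine function plus $\sum_{k\in\mathcal R}\beta_k\phi_k$, and $\Omega=\bigcup_{k\in\mathcal R}\Omega_k$, then*
$$\sum_{k\in\mathcal R}R_k^{d-1}\rho_k^3\,\beta_k^2\le N^\gamma\|u\|_\Omega^2 .$$

**Proposition 3.2 (Smallest positive eigenvalue).** *Let Assumptions 1 and 2 hold with $d\ge4$. The smallest positive eigenvalue of $\Gamma_K$ is $K^{-(d+2)+o_P(1)}$ on the cube and $K^{-(d+5)/2+o_P(1)}$ on the ball.*

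## 4 Unregularized RWNN estimation

### 4.1 Lower bounds for all least squares solutions

**Theorem 4.1.** *Under Assumptions 1 and 2 there is $c_0>0$ with the following property. Let $K\le c_0n$, and put*
$$\mathfrak e_n=\begin{cases}K^3/n^{1+3/d}&\text{on the cube, with }K\ge n^{1/d},\\ K^2/n^{1+4/(d+1)}&\text{on the ball, with }K\ge n^{2/(d+1)}.\end{cases}$$
*Then, for every $\gamma>0$,*
$$\liminf_{n\to\infty}\mathbb P\big(\text{every least squares solution }u\in\mathcal H_K\text{ has }\|u-h\|^2\ge n^{-\gamma}\mathfrak e_n\big)\ge c_0 .$$

In this range, least squares is therefore inconsistent on the cube when $K\ge n^{1/3+1/d+\gamma}$, and on the ball when $K\ge n^{1/2+2/(d+1)+\gamma}$. For small $\gamma$, these exponents are below one when $d\ge2$ and $d\ge4$, respectively.

**Remark 2 (Comparison with ridge).** For functional inference, Ballarin et al. (2026) use $K\asymp n^{(d+1)/(2(\beta+d+1))}$ with source smoothness $\beta<1$. This exponent exceeds $1/3+1/d$ when $d\ge9$. At that width, on the cube, removing the penalty makes the ReLU estimator inconsistent even for $h=0$.

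### 4.2 Exact asymptotics on the ball

Define
$$K_n^*=n^{1/2+2/(d+1)},\qquad v_d=\frac{2^{p-1}|\mathbb B^{d-1}|}{p\,|\mathbb B^d|},\qquad \mu_d=\sqrt{\frac2{(p+1)(p+2)}}\;v_d^{-1/p}\,\Gamma\Big(\frac32+\frac1p\Big).$$
Let $Z$ be standard normal, so that $Z^{-2}$ has the Lévy distribution.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold with $\mathcal X=\mathbb B^d$ and $\pi_\theta$ uniform on $\mathbb S^{d-1}\times[-1,0]$. Suppose that either (a) $d\ge14$ and $K\le K_n^*n^{o(1)}$, or (b) $d\ge4$ and $K\le\sqrt n$.*

*(i) There are random variables $0\le L_n=O_P(1)$ such that*
$$\mathcal V_n=(1+o_P(1))\Big\{\frac Kn+\Big(\frac K{K_n^*}\Big)^2L_n\Big\}.$$
*If $K/n^{2/(d+1)}\to\infty$, then $L_n\overset d\to\pi\mu_d^2/(2Z^2)$.*

*(ii) If $K/n^{4/(d+1)}\to\infty$, then $(K_n^*/K)\,\|\widehat h-\widetilde h\|\overset d\to\tau\mu_d/|Z|$.*

*(iii) Suppose that $h$ satisfies the source condition*
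$$h(x)=h_0(x)+\int f(A,B)\,(A^\top x+B)_+\,d\pi_\theta(A,B)\tag{4.1}$$
*with $h_0$ affine and $f$ bounded. Then $\|\widetilde h-h\|=o_P(1)$.*

**Corollary 4.3 (Critical width).** *In the model of Theorem 4.2, let $d\ge14$, let $K\le c_0n$, and let (4.1) hold. Then*
$$\|\widehat h-h\|=o_P(1)\iff K=o\big(n^{1/2+2/(d+1)}\big).$$
*If $K/K_n^*\to\zeta\in(0,\infty)$, then $\|\widehat h-h\|\overset d\to\zeta\tau\mu_d/|Z|$.*

**Remark 3 (Three transitions).** The gap between the ball and the convex hull of the sample has order $n^{-2/(d+1)}$ (Bárány and Larman, 1988). Neurons active at a single observation thus appear at $K\asymp n^{2/(d+1)}$. They overtake the classical variance at $K\asymp n^{4/(d+1)}$, and they destroy consistency at $K\asymp K_n^*$.

## 5 Conclusion

A random ReLU sieve needs regularization at widths polynomially below the interpolation threshold, and the admissible width depends on the shape of the regressor domain. On the ball, Corollary 4.3 gives the exact width for $d\ge14$.

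Two cases remain open. For $4\le d\le13$ on the ball, we have proved consistency up to $\sqrt n$ and inconsistency beyond $K_n^*n^{\gamma}$ for every $\gamma>0$. We expect $K_n^*$ to be the threshold there as well. On the cube, we do not know whether the exponent $1/3+1/d$ is sharp.

# Appendix

## A Proofs for spectral properties

**Proof of Lemma 3.1.**

*Step 1.* Fix a large integer $J$. Let $\chi$ be a smooth radial function with integral one, supported in $\mathbb B^{d-1}$. Let $\psi$ be bounded, supported in $[-1,1]$, and orthogonal to polynomials of degree less than $J$, with $\int s_+\psi(s)\,ds=1$. It exists because $s_+$ is not a polynomial. Set $w_k=N^{-\gamma/4}\rho_k$ and
$$\alpha_k(x_k+y+sA_k)=R_k^{1-d}w_k^{-2}\chi(y/R_k)\psi(s/w_k),\qquad y\perp A_k.$$
This function is supported in $\Omega_k$ and annihilates affine functions. Moreover, $\int\alpha_k\phi_k=1$ and $\int\alpha_k^2=CR_k^{1-d}w_k^{-3}$.

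*Step 2.* Split $\mathcal R$ into $O(\log^2N)$ classes on which $R_k$ and $\rho_k$ vary by at most a factor of two. We claim that, for $j\ne k$,
$$\Big|\int\alpha_k\phi_j\Big|\le Cw_k^{-1}N^{-J\gamma/4},\qquad \Big|\int\alpha_k\alpha_j\Big|\le CN^{-J\gamma/4}\int\alpha_k^2,\tag{A.1}$$
where the second bound is for $j$ and $k$ in the same class.

Write $A_j=bA_k+\xi$ with $\xi\perp A_k$. If $R_k|\xi|<\rho_k/4$, then $\ell_j$ varies by less than $\rho_k/2$ on $D_k$. Thus $|\ell_j|>\rho_k/4$ on the cylinder of half-height $w_k$ over $D_k$, and both integrals vanish.

Otherwise, use coordinates $x=x_k+y+s\omega$, where $y\perp A_k$ and $\omega=A_k-b\xi/|\xi|^2$. The Jacobian is one, $|\omega|=1/|\xi|$, $\ell_k(x)=s$, and $\ell_j(x)$ does not depend on $s$. Only $|y|\le2R_k$ contributes, since $w_k/|\xi|\le R_k$.

For fixed $y$, the factors other than $\psi(s/w_k)$ that depend on $s$ are the cutoff $\chi$ of $\alpha_k$ and, in the second integral, that of $\alpha_j$. The $J$th derivative of their product is at most $C(R_k|\xi|)^{-J}\le C\rho_k^{-J}$. Subtracting its Taylor polynomial gains a factor $C(w_k/\rho_k)^J$ over the trivial bound. This proves (A.1).

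*Step 3.* Take $J$ so large that the first bound in (A.1) is below $N^{-2d-6}$ and the Gram matrix of the normalized $\alpha_k$ in each class has norm at most two. Then
$$\Big|\beta_k-\int\alpha_ku\Big|\le N^{-2d-6}\sum_j|\beta_j|,\qquad \sum_kR_k^{d-1}w_k^3\Big(\int\alpha_ku\Big)^2\le C\log^2(N)\,\|u\|_\Omega^2.$$
Consequently,
$$\sum_kR_k^{d-1}\rho_k^3\beta_k^2\le CN^{3\gamma/4}\log^2(N)\,\|u\|_\Omega^2+CN^{-4d-10}\sum_k\beta_k^2 .$$
Since $R_k\ge\rho_k\ge N^{-3}$, the weights on the left are at least $N^{-3d-6}$. The last term can therefore be absorbed. ∎

**Proof of Proposition 3.2.** Fix a small $\gamma>0$. Apply Lemma 3.1 to all live neurons, with $N=K$ and the largest admissible $\rho_k$. By (3.2) and a union bound, with high probability all live neurons have $t_k\ge K^{-1-\gamma}$ and $\rho_k\ge K^{-3}$.

Since $R_k\ge ct_k$, (3.2) gives $\mathbb P(\rho_k\le\rho\mid\theta_k)\le CKt_k(\rho/t_k)^d$ for $\rho<t_k/(8\sqrt d)$. As $d>3$, it follows that $\mathbb E[\rho_k^{-3}\mid\theta_k]\le Ct_k^{-3}(1+Kt_k)$. Hence
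$$\mathbb E\sum_{k:\,t_k\ge K^{-1-\gamma}}R_k^{1-d}\rho_k^{-3}\le CK\int_{K^{-1-\gamma}}^{\sqrt d}\frac{1+Kt}{R(t)^{d-1}t^3}\,dt\le K^{3+C\gamma}R(1/K)^{1-d}.$$
By the Markov and Cauchy–Schwarz inequalities, with high probability $(\sum_k|\beta_k|)^2\le K^{3+C\gamma}R(1/K)^{1-d}\|u\|^2$ for all $u\in\mathcal H_K$, the sum being over live neurons. The affine coefficients of $u$ are at most $C(\|u\|+\sum_k|\beta_k|)$. The other neurons contribute only zero rows and columns to $\Gamma_K$. This proves the lower bound.

Conversely, with high probability some neuron has $A_k\in\mathcal A$ and $0<t_k\le K^{-1+\gamma}$. By (3.3), its diagonal entry is at most $Ct_k^3R_k^{d-1}$. This proves the upper bound. ∎

## B Proof of the lower bounds

We find a column of $G$ that is close to the span of the other columns without lying in it. Relating the inverse of a matrix to such distances is standard (Rudelson and Vershynin, 2008).

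**Proof of Theorem 4.1.** Let $v(a,t)=((t-T_i(a))_+)_{i\le n}$, so that neuron $k$ has column $v(A_k,t_k)$. Let $V_k$ be the span of all other columns of $G$. Let $V_{kl}$ be the span with both $k$ and $l$ removed.

The points $T_i(a)$ divide the line into open intervals, on each of which $v(a,\cdot)$ is affine. Given a subspace $V$, call an interval *null* if $v(a,t)\in V$ throughout it. On any other interval, $v(a,t)\in V$ for at most one $t$. Below, $a$ is uniform on $\mathcal A$ and independent of everything else.

*Step 1. A redundant depth.* We choose a deterministic $t_0\le1/4$ that lies in a null interval for $(a,V_1)$ with probability at least $3/4$.

On the ball, take $t_0=c_1n^{-1/p}$ with $c_1$ small. By (3.3), the cap of this depth contains an observation with probability at most $Cc_1^p$.

On the cube, put $t_*=c_1(K/n)^{1/(d-1)}$. Columns with $A_k\in\mathcal A$ and $t_k\le2t_*$ are supported on the observations within distance $Ct_*$ of a vertex. The expected number of these observations is at most $Cnt_*^d$. The columns with $v(A_k,t_k)\notin V_k$ are linearly independent. By exchangeability and Assumption 2,
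$$cK\int_{t_*}^{2t_*}\mathbb P(v(a,t)\notin V_1)\,dt\le Cnt_*^d .$$
Thus some $t_0\in[t_*,2t_*]$ lies in a null interval with probability at least $1-Cc_1^{d-1}$. Take $c_1$ small.

*Step 2. The first nonredundant depths.* Define
$$\mathcal T(a,V)=\{t\in[t_0,1]:v(a,t)\notin V\},\qquad \mathcal T_s(a,V)=\{t\in\mathcal T(a,V):|\mathcal T(a,V)\cap[t_0,t]|\le s\}.$$
The second set has measure $\min(s,|\mathcal T(a,V)|)$.

Call observation $i$ *spaced* if $T_i(a)\in[1/2,3/4]$ and no other $T_j(a)$ is within $c_2/n$ of it. The interval $[1/2,3/4]$ has probability bounded below, and the expected number of observations violating the second condition is at most $Cc_2n$. So, for small $c_2$, with probability at least $3/4$ there are $cn$ spaced observations.

If both intervals adjacent to a spaced $T_i(a)$ are null, then the jump of $\partial_tv$ at $T_i(a)$ lies in $V_1$. This jump is the $i$th coordinate vector, so this happens for at most $K+d$ indices. For small $c_0$, it follows that $|\mathcal T(a,V_1)|\ge c$ with probability at least $3/4$.

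Put $\delta=1/K$. Let $\mathcal E_k$ be the event that $A_k\in\mathcal A$, that $t_0$ lies in a null interval for $(A_k,V_k)$, and that $t_k\in\mathcal T_\delta(A_k,V_k)$. Since $\theta_k$ is independent of $V_k$ and the regressors, $\mathbb P(\mathcal E_k)\ge c\delta$.

*Step 3. A second moment bound.* We claim that for each $(a,V)$ there is a set $F(a,V)$ of measure at most $4\delta$ that contains $\mathcal T_\delta(a,V+\mathbb Rw)$ for every $w\in\mathbb R^n$.

Two distinct one-dimensional extensions $V'$ of $V$ intersect in $V$. The sets $\mathcal T(a,V)\setminus\mathcal T(a,V')$ are therefore disjoint. Hence at most one extension $V^*$ removes more than $3\delta/2$ of the measure of $\mathcal T_{3\delta}(a,V)$. For all other extensions, and for $V'=V$, we have $\mathcal T_\delta(a,V')\subset\mathcal T_{3\delta}(a,V)$. Take $F=\mathcal T_{3\delta}(a,V)\cup\mathcal T_\delta(a,V^*)$, omitting the second set if there is no $V^*$.

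It follows that $\mathcal E_k\subset\{t_k\in F(A_k,V_{kl})\}$, and the latter event does not involve $\theta_l$. Conditioning on the regressors and the other neurons gives $\mathbb P(\mathcal E_k\cap\mathcal E_l)\le C\delta^2$.

Let $\mathcal I_k$ be the event that $\max_{D_k}|\ell_l|\ge(c_3R_k^{d-1}/K)^{1/d}$ for all $l\ne k$. The same inclusion and (3.2) give $\mathbb P(\mathcal E_k\setminus\mathcal I_k)\le Cc_3\delta$. For small $c_3$, the number of $k$ for which $\mathcal E_k\cap\mathcal I_k$ occurs thus has mean at least $c$ and second moment at most $C$. So such a $k$ exists with probability bounded away from zero. Take the first one.

*Step 4. The error.* Let $t'>t_0$ be the right endpoint of the last null interval before $t_k$. Then $t_k-t'\le\delta$. The affine function that agrees with $v(A_k,\cdot)$ on that interval takes values in $V_k$ for all real $t$. Subtracting its value at $t_k$ from column $k$ leaves only the entries with $t'\le T_i(A_k)<t_k$, each at most $\delta$. By (3.3) and Lemma D.1 for slabs, outside an event of vanishing probability,
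$$0<\Delta^2:=\operatorname{dist}(v(A_k,t_k),V_k)^2\le CK^{-2}\big(\log n+nR_k^{d-1}/K\big).$$

Since $\Delta>0$, all least squares solutions have the same coefficient $\widehat\beta_k$. Given the regressors and neurons, it is Gaussian with variance $\tau^2/\Delta^2$. Let $\beta_k^*$ be the corresponding coefficient of the $L^2(P_X)$ projection $h^*$ of $h$ onto $\mathcal H_K$. Whatever the mean of $\widehat\beta_k$, we have $|\widehat\beta_k-\beta_k^*|\ge\tau/(2\Delta)$ with conditional probability at least $1/2$.

Apply Lemma 3.1 to $u-h^*$ with $N=n$, with $\rho_k\asymp\min\{t_k,(R_k^{d-1}/K)^{1/d}\}$, and with $\rho_j=n^{-3}$ for the other live neurons. The latter choice is admissible with high probability by (3.2). Since $\|u-h\|\ge\|u-h^*\|$,
$$\|u-h\|^2\ge n^{-\gamma/2}\min\Big\{t_k,\Big(\frac{R_k^{d-1}}K\Big)^{1/d}\Big\}^3\min\Big\{K^2R_k^{d-1},\frac{K^3}n\Big\}.$$
The right side increases with $t_k$, so we may evaluate it at $t_0$.

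On the cube, $R(t_0)^{d-1}\asymp K/n$, and the two minima have orders $n^{-1/d}$ and $K^3/n$. On the ball, $R(t_0)^{d-1}\asymp1/(nt_0)$, and they have orders $t_0$ and $K^2/(nt_0)$. In both cases the bound is at least $cn^{-\gamma/2}\mathfrak e_n$. ∎

## C Proofs for the exact asymptotics

### C.1 Regular and exceptional neurons

Here $t_k=1+B_k$ is uniform on $[0,1]$. The density of $T_i(a)$ is $|\mathbb B^{d-1}|(2t-t^2)^{p-1}/|\mathbb B^d|$. Write $q(t_k)=\|\phi_k\|^2$. For a neuron of depth $t\to0$,
$$P_X(S_k)\sim v_dt^p,\qquad q(t)\sim\frac{2v_d}{(p+1)(p+2)}\,t^{p+2}.$$

Set $m=n^\kappa$ and $\eta=(m/n)^{1/p}$. We choose $\kappa>0$ so that each of the following quantities is $O(n^{-c})$:
$$\frac{Km^4}n,\quad\frac{K^3\eta m^2}{n^2},\quad\frac{K^3\eta^2m^8}{n^2},\quad\eta m^2,\quad\frac1m\Big(\frac{K^2\eta m}n\Big)^{3/d},\quad\frac{K^{6/d}\eta(1+K\sqrt\eta)}n .\tag{C.1}$$
All are nondecreasing in $K$. In case (a), take $\kappa=1/(3p+3)$, so that $\eta m=n^{-2/(3p)}$. At $K=K_n^*$ the exponents of $n$ are at most
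$$-\tfrac12+\tfrac1p+4\kappa,\quad-\tfrac12+\tfrac7{3p}+\kappa,\quad-\tfrac12+\tfrac5{3p}+6\kappa,\quad\kappa-\tfrac2{3p},\quad\tfrac4{pd}-\kappa,\quad(\tfrac12+\tfrac1p)(1+\tfrac6d)-1 .$$
These are negative for $d\ge14$. In case (b), all exponents in (C.1) are negative at $K=\sqrt n$ and $\kappa=0$, so a small $\kappa>0$ works.

Call two neurons *neighbors* if both have depth at most $16\eta$ and $|A_j-A_k|\le12\sqrt\eta$. The expected number of neurons with two neighbors is at most $CK\eta(K\eta^p)^2\to0$. We work on the event that there are none.

Call a neuron *tiny* if $t_k\le\eta$. Call it *exceptional* if it is tiny, or if $t_k\le4\eta$ and it has a tiny neighbor. All other neurons are *regular*. Let $S$ be the union of the exceptional caps and $U=\mathcal X\setminus S$. Let $\mathcal H^{\rm reg}$ be the span of the affine functions and the regular neurons.

The exceptional neurons form *clusters*, each consisting of one neuron or two neighbors. On the ball, $|x-a|^2\le2(1-a^\top x)$, so $S_k$ and $\Omega_k$ lie within $\frac32\sqrt{t_k}$ of $A_k$. Caps in different clusters are therefore disjoint. Moreover,
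$$U\supset\{|x|\le1-4\eta\}\cup\bigcup_{k\text{ regular}}\Omega_k .\tag{C.2}$$
Indeed, suppose that $\Omega_k$ meets $S_j$, with $k$ regular and $j$ exceptional. By (3.1), $t_k<4t_j$, so $j$ and $k$ are neighbors. If $j$ is tiny, then $k$ is exceptional. Otherwise $j$ has two neighbors. Both are impossible.

There are $O_P(K\eta)$ exceptional neurons. If $n_S$ is the number of observations in $S$, then
$$n_S+nP_X(S)=O_P(K\eta m)=o_P(K).\tag{C.3}$$
By Lemma D.1, with high probability each exceptional cap contains at most $Cm$ observations, and each cap of depth greater than $\eta$ contains at least two.

### C.2 Leverage of the regular neurons

**Lemma C.1.** *With high probability, $\sup_{\mathcal X}u^2\le n^{1-c}\|u\|_U^2$ for all $u\in\mathcal H^{\rm reg}$.*

**Proof.** *Step 1.* For $t_k>\eta$, put
$$\rho_k=\min\Big\{\frac{t_k}{8\sqrt d},\Big(\frac{t_k^{p-2}}{K^2\log^2n}\Big)^{1/d}\Big\}.$$
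By (3.2), the separation condition of Lemma 3.1 fails for some such $k$ with probability at most $C\log^{-2}(n)\int_\eta^1dt/t\to0$. By (C.2), for any fixed $\gamma>0$,
$$\sum_{k\text{ regular}}R_k^{d-1}\rho_k^3\beta_k^2\le n^\gamma\|u\|_U^2 .\tag{C.4}$$

*Step 2.* Write $x=|x|\omega$ with $|\omega|=1$, and consider the cylinder
$$Q_x=\{x-s\omega+y:0\le s\le7\eta,\ y\perp\omega,\ |y|\le\sqrt\eta\}.$$
It lies in $\{|z|^2\le1+\eta\}$. Its part $Q_x'$ with $s\ge5\eta$ lies in $\{|z|\le1-4\eta\}\subset U$ and has volume of order $\eta^p$.

Let $\mathcal R_x$ be the set of regular neurons for which $\ell_k$ vanishes at some $z\in Q_x$. For such $k$, we have $|z-A_k|^2\le2t_k+\eta$. Writing $A_k^\perp$ for the component orthogonal to $\omega$, we obtain
$$|A_k^\perp|\le3\sqrt{t_k},\qquad\max_{Q_x}|\ell_k|\le13\sqrt{\eta t_k}.\tag{C.5}$$
All other regular neurons are affine on $Q_x$. By scaling, the square of an affine function at $x$ is at most $C$ times its mean square on $Q_x'$. Hence, by (C.4),
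$$u(x)^2\le C\eta^{-p}\|u\|_U^2+C\Big(\sum_{k\in\mathcal R_x}|\beta_k|\sqrt{\eta t_k}\Big)^2\le C\Big(\frac nm+n^\gamma\sum_{k\in\mathcal R_x}\frac{\eta t_k}{R_k^{d-1}\rho_k^3}\Big)\|u\|_U^2 .$$

*Step 3.* The conditions $|A_k^\perp|\le3\sqrt t$ and $|\ell_k(x)|\le13\sqrt{\eta t}$ hold together with probability at most $Ct^{d/2}\sqrt\eta$. By (C.5) and Lemma D.1, uniformly in $x$ and $t$, the set $\mathcal R_x$ contains at most $C(\log n+Kt^{d/2}\sqrt\eta)$ neurons of depth at most $t$. Summing over dyadic depths bounds the last sum by a power of $\log n$ times $\max_{\eta\le t\le1}\Phi(t)$, where
$$\Phi(t)=\eta\,t^{2-p}\max\{1,Kt^{d/2}\sqrt\eta\}\max\{t^{-3},(K^2t^{2-p})^{3/d}\}.$$
The function $\log\Phi$ is convex in $\log t$, so the maximum is at an endpoint. Since $K\eta^p\le1$,
$$\Phi(\eta)=\frac nm\max\{1,(K^2\eta m/n)^{3/d}\},\qquad\Phi(1)\le K^{6/d}\eta(1+K\sqrt\eta).$$
Both are $O(n^{1-c})$ by (C.1). Taking $\gamma$ small completes the proof. ∎

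### C.3 The exceptional clusters

Call a cluster *simple* if it is a single neuron whose cap contains exactly one observation. For a cluster $\mathcal C$, let $G_{\mathcal C}$ be the matrix of its columns, and let $s_{\mathcal C}$ be its smallest nonzero singular value. Define $b_{\mathcal C}=n\sum_{k\in\mathcal C}q(t_k)/s_{\mathcal C}^2$, with $b_{\mathcal C}=0$ if $G_{\mathcal C}=0$. The function $u_{\mathcal C}$ with coefficients $G_{\mathcal C}^\dagger z$ satisfies
$$n\|u_{\mathcal C}\|^2\le b_{\mathcal C}\sum_{i:\,X_i\in\bigcup_{k\in\mathcal C}S_k}z_i^2 .\tag{C.6}$$

**Lemma C.2.** *We have $m\sum_{\mathcal C\text{ not simple}}b_{\mathcal C}=o_P(K)$.*

**Proof.** *Step 1.* Consider a tiny neuron whose cap contains at least two observations. Given the neuron and the indices of these observations, the variables $\phi_k(X_i)/t_k$ are independent with bounded density. Using two of them gives $\mathbb P(b_{\{k\}}>y)\le Cm/y$ under this conditioning. With high probability none of these $b_{\{k\}}$ exceeds $n$. Truncating at $n$ and taking expectations shows that their sum is $O_P(K\eta m\log n)$. This is $o_P(K/m)$ by (C.1).

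*Step 2.* Consider two neighbors, labeled 1 and 2. Condition on $A_1$ and rotate so that it is the last coordinate vector. Write $X_i=(\sqrt\eta\,y_i,1-\eta z_i)$ and $A_k=(A_k',A_{kd})$. Then
$$\ell_k(X_i)=\eta A_{kd}\,(\xi_k^\top y_i-z_i+a_k),\qquad\xi_k=\frac{A_k'}{\sqrt\eta A_{kd}},\qquad a_k=\frac{A_{kd}-1+t_k}{\eta A_{kd}}.$$
Here $\xi_1=0$ and $A_{kd}\ge1/2$. For observations in $S_1\cup S_2$, all these variables lie in a fixed box. On that box, the density of $a_1$ is at most $\eta$, and those of $(\xi_2,a_2)$ and of each $(y_i,z_i)$ are at most $C\eta^p$.

Let $\Delta$ be a nonzero minor of order $j\in\{1,2\}$ of the two columns. Up to the factors $A_{kd}$, the ratio $\Delta/\eta^j$ is the value of one of finitely many fixed nonzero polynomials $P$, determined by the signs of the $\ell_k(X_i)$. Each $P$ is affine in each scalar variable, because a variable enters only one row or one column.

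For such a polynomial, $|P|^{-s}$ is integrable on the box whenever $0<s<1$. Indeed, if $P=wP_1+P_0$ for a variable $w$ with $P_1\not\equiv0$, then $\int|P|^{-s}dw\le C|P_1|^{-s}$, and we use induction. Summing over pairs of neighbors and choices of rows,
$$\mathbb E\sum_{\Delta\ne0}|\Delta/\eta^j|^{-s}\le C\,\Xi,\qquad\Xi:=K^2\eta^{p+1}m^2\le n .$$

If $j$ is the rank of $G_{\mathcal C}$, then $s_{\mathcal C}$ is at least the smallest singular value of any $j\times j$ submatrix. The entries are at most $4\eta$, so $s_{\mathcal C}\ge c|\Delta|/\eta^{j-1}$ and $b_{\mathcal C}\le Cm|\Delta/\eta^j|^{-2}$. Since $\sum x_i^2\le(\sum|x_i|^s)^{2/s}$, the sum of $mb_{\mathcal C}$ over two-neuron clusters is $O_P(m^2\Xi^{2/s})$. By (C.1), $m^2\Xi^2=O(Kn^{-c})$. Take $s$ close to one. ∎

If $S_k$ contains exactly one observation $X_{i(k)}$, put $W_k=nq(t_k)/\ell_k(X_{i(k)})^2$. Otherwise put $W_k=0$. Let $\nu=Kn^{-1/p}=\sqrt n\,K/K_n^*$.

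**Lemma C.3.** *Let $\zeta_i=1$ for all $i$, or $\zeta_i=\epsilon_i^2$ for all $i$. Then $\nu^{-2}\sum_{k\text{ simple}}W_k\zeta_{i(k)}$ is tight. If $\nu\to\infty$, it converges in law to $\frac\pi2\mu_d^2(\mathbb E\sqrt{\zeta_1})^2/Z^2$.*

**Proof.** First sum over all neurons. Given the data, the summands are i.i.d. The conditional Laplace transform at $s>0$ is $(1-K^{-1}\int I_n(a)\,da)^K$, where $da$ is the uniform law on the sphere and
$$I_n(a)=\int_0^{K(T_{(2)}-T_{(1)})}\Big[1-\exp\Big(-\frac{s\zeta\,n^{1+2/p}q(T_{(1)}+y/K)}{y^2}\Big)\Big]dy .$$
Here $T_{(1)}\le T_{(2)}$ are the two smallest values of $\min(T_i(a),1)$, and $\zeta$ is the mark of the first.

Since $\int_0^\infty(1-e^{-b/y^2})\,dy=\sqrt{\pi b}$, we have $I_n(a)\le C\sqrt{s\zeta}\,(n^{1/p}T_{(2)})^{1+p/2}$. All moments of $n^{1/p}T_{(2)}$ are bounded. Thus $\mathbb EI_n(a)\le C\sqrt s$, which gives tightness, and $I_n(a)^2$ is uniformly integrable.

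Suppose that $\nu\to\infty$. The points $nv_dT_i(a)^p$ converge to a unit Poisson process, whose first point $E$ is standard exponential. The upper limit of integration tends to infinity in probability, and $n^{1/p}y/K\to0$ for fixed $y$. Hence
$$I_n(a)\overset d\to\Big(\frac{2\pi s\zeta_1}{(p+1)(p+2)}\Big)^{1/2}v_d^{-1/p}E^{1/2+1/p},$$
with $E$ independent of $\zeta_1$. For $a\ne a'$ the small caps are disjoint, so the convergence is joint, with independent limits. By uniform integrability and dominated convergence, $\int I_n(a)\,da\to\sqrt{\pi s}\,\mu_d\,\mathbb E\sqrt{\zeta_1}$ in $L^2$. The identity $\mathbb Ee^{-s/Z^2}=e^{-\sqrt{2s}}$ identifies the limit law.

Finally, with high probability every neuron with $W_k>0$ that is not simple is tiny and has a neighbor. Given the data and $\theta_k$, a neighbor exists with probability at most $CKm/n$. The expected sum of $1-\exp(-W_k\zeta_{i(k)}/\nu^2)$ over tiny neurons with a neighbor is thus at most $CKm/n\to0$. Their contribution to the normalized sum is therefore $o_P(1)$. ∎

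### C.4 Variance, limit law, and bias

**Proof of Theorem 4.2.**

*Step 1. Structure of the fit.* Let $\widetilde g$ be a vector of functions forming an orthonormal basis of $\mathcal H^{\rm reg}$ for $\|\cdot\|_U$. By Lemma C.1, $|\widetilde g(x)|^2\le n^{1-c}$ on $\mathcal X$. Both $\widetilde g$ and $U$ depend only on the neurons, so Lemma D.2 gives
$$\frac1n\sum_{X_i\in U}\widetilde g(X_i)\widetilde g(X_i)^\top=I+o_P(1)\tag{C.7}$$
in operator norm.

Let $\widetilde G$ have rows $\widetilde g(X_i)^\top$, and let $\Pi$ be the orthogonal projection onto the span of the exceptional columns. These columns vanish at observations in $U$. Hence $M=\widetilde G^\top(I-\Pi)\widetilde G$ is $n$ times the matrix in (C.7), plus a positive semidefinite matrix of rank at most $n_S$. By eigenvalue interlacing and (C.3), with high probability
$$M\succeq\tfrac n2I,\qquad n\operatorname{tr}M^{-1}=(1+o_P(1))K .$$

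By partitioned regression, every least squares fit of a vector $y$ has the same regular part,
$$u_0=\widetilde g^\top M^{-1}\widetilde G^\top(I-\Pi)y .$$
Its coefficients are unique by (C.4). The Moore–Penrose fit is therefore $u_0+\sum_{\mathcal C}u_{\mathcal C}$, where $u_{\mathcal C}$ has coefficients $G_{\mathcal C}^\dagger z$ and $z_i=y_i-u_0(X_i)$. The functions $u_{\mathcal C}$ have disjoint supports in $S$. For a simple neuron, $n\|u_{\{k\}}\|^2=W_kz_{i(k)}^2$.

*Step 2. Parts (i) and (ii).* Take $y=\epsilon$, and let $\mathbb E_\epsilon$ denote expectation over the errors. Uniformly in $x$,
$$\mathbb E_\epsilon u_0(x)^2=\tau^2\widetilde g(x)^\top M^{-1}\widetilde g(x)\le2\tau^2n^{-c}.\tag{C.8}$$
Thus $n\mathbb E_\epsilon\|u_0\|_U^2=(1+o_P(1))\tau^2K$, and $n\mathbb E_\epsilon\|u_0\|_S^2=o_P(K)$ by (C.3).

Also, $\mathbb E_\epsilon z_i^2=\tau^2(1+o(1))$ uniformly in $i$. By (C.6) and Lemma C.2, the clusters that are not simple contribute $o_P(K)$ to $n\mathbb E_\epsilon\sum_{\mathcal C}\|u_{\mathcal C}\|^2$. The simple ones contribute $(1+o(1))\tau^2\nu^2L_n$, where $L_n=\nu^{-2}\sum_{k\text{ simple}}W_k$. The cross term with $u_0$ is supported in $S$, so it is $o_P(K+\nu^2L_n)$ by the Cauchy–Schwarz inequality. Part (i) follows from Lemma C.3.

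The same bounds, (C.8), and the conditional Markov inequality give
$$\sqrt n\,\|\widehat h-\widetilde h\|=\Big(\sum_{k\text{ simple}}W_k\epsilon_{i(k)}^2\Big)^{1/2}+O_P(\sqrt K)+o_P(\nu).$$
In part (ii), $K=o(\nu^2)$. Lemma C.3 with $\mathbb E|\epsilon_1|=\tau\sqrt{2/\pi}$ gives the stated limit.

*Step 3. Bias outside the simple clusters.* Put
$$h_K=h_0+\frac1K\sum_{k:\,t_k>4\eta}f(\theta_k)\phi_k\in\mathcal H^{\rm reg},\qquad r=h-h_K .$$
Depths up to $4\eta$ contribute at most $C\eta^{p+1}\le C/K$ to (4.1), uniformly in $x$. Hence $|r|\le C$ and $\mathbb Er(x)^2\le C/K$. The fit reproduces $h_K$, so it suffices to show that the fit of $y_i=r(X_i)$ has norm $o_P(1)$.

Its fitted values have Euclidean norm at most $|y|$, and they equal $u_0(X_i)$ for $X_i\in U$. By (C.7), $\|u_0\|_U^2=O_P(1/K)$. With $z=r-u_0$, Lemma C.1 now gives
$$\|z\|_U^2=O_P(1/K),\qquad\sup_{\mathcal X}\,(u_0^2+z^2)=O_P(n/K).\tag{C.9}$$
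By (C.3), $\|u_0\|_S^2=o_P(1)$. By (C.6) and Lemma C.2, the clusters that are not simple contribute $O_P(m/K)\sum b_{\mathcal C}=o_P(1)$.

*Step 4. Bias in the simple clusters.* Delete neuron $k$ and observation $i$, keeping the factor $1/K$ in $h_K$. Let $U^{(k)}$ and $z^{(k,i)}$ be the set $U$ and the function $z$ computed from the Moore–Penrose fit in this reduced problem. They are independent of $(\theta_k,X_i)$. Let $\mathcal G_{ki}$ be the event $\|z^{(k,i)}\|_{U^{(k)}}^2\le m^2/K$.

Suppose that $k$ is simple and $i=i(k)$. Then column $k$ is a multiple of the $i$th coordinate vector, and deleting $k$ changes the status of no other neuron. Thus $z^{(k,i)}=z$, and $U^{(k)}=U\cup S_k$ contains $X_i$. By (C.9) and $P_X(S_k)\le Cm/n$, with high probability $\mathcal G_{ki}$ holds for all these pairs.

On that event, $\sum_{k\text{ simple}}\min(1,\|u_{\{k\}}\|^2)$ is at most
$$\sum_{k,i}\mathbf 1\{\mathcal G_{ki},\ t_k\le\eta,\ X_i\in S_k\cap U^{(k)}\}\min\Big(1,\frac{q(\eta)\,z^{(k,i)}(X_i)^2}{\ell_k(X_i)^2}\Big).$$
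To bound its expectation, first integrate over $\theta_k$. The direction must lie within $\sqrt{2\eta}$ of $X_i$, which has probability at most $C\eta^{p-1}$. The integral over $t_k$ is at most $2\sqrt{q(\eta)}\,|z^{(k,i)}(X_i)|$.

Next, $X_i$ must lie in the layer $\{|x|>1-\eta\}$, which has probability at most $C\eta$. By the Cauchy–Schwarz inequality and the definition of $\mathcal G_{ki}$, the expectation is at most
$$CKn\cdot\eta^{p-1}\cdot\eta^{1+p/2}\cdot\sqrt\eta\cdot\frac m{\sqrt K}=C\Big(\frac{K\eta m^5}n\Big)^{1/2}.$$
This tends to zero by (C.1), which proves part (iii). ∎

**Proof of Corollary 4.3.** If $K=o(K_n^*)$, parts (i) and (iii) of Theorem 4.2 give consistency. Parts (ii) and (iii) give the limit law.

If $K\ne o(K_n^*)$, pass to a subsequence on which $K\ge cK_n^*$ and $\log K/\log n$ converges. If the limit is $1/2+2/(d+1)$, parts (ii) and (iii) rule out consistency. If it is larger, Theorem 4.1 does. ∎

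## D Auxiliary results

The first lemma is a direct consequence of the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). The classes to which we apply it are defined by a bounded number of polynomial inequalities of bounded degree, so they have finite VC dimension.

**Lemma D.1.** *Let $\xi_1,\dots,\xi_N$ be i.i.d. with law $P$, where $N\le n$, and let $\mathcal D$ be a class of sets with finite VC dimension. There is $C$, depending only on that dimension, such that with probability at least $1-1/n$,*
$$\tfrac12NP(D)-C\log n\le\#\{i:\xi_i\in D\}\le2NP(D)+C\log n\qquad\text{for all }D\in\mathcal D .$$

**Lemma D.2 (Rudelson's inequality; Belloni et al., 2015, Lemma 6.2).** *Let $\xi_1,\dots,\xi_n$ be i.i.d. vectors in $\mathbb R^N$, $N\ge2$, with $\mathbb E\xi_i\xi_i^\top=I$ and $|\xi_i|^2\le b$. Then*
$$\mathbb E\Big\|\frac1n\sum_{i=1}^n\xi_i\xi_i^\top-I\Big\|_{\rm op}\le C\Big(\frac{b\log N}n+\sqrt{\frac{b\log N}n}\Big).$$
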